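# A Single-Letter Formula for the Potential Secret-Key Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two honest parties and an eavesdropper receive independent samples from a finite distribution $P$. We ask how much secret key $P$ can contribute when it is processed, with two-way public discussion, together with an independent finite distribution $Q$. The largest possible increase of the key rate, over all $Q$, is the *potential key rate* of $P$. We prove that for every $P$ it equals an explicit single-letter quantity $\Gamma[P]$. Moreover, joint rates arbitrarily close to $\Gamma[P]$ are reached with helpers $Q$ whose own key rate is arbitrarily small. When the eavesdropper is decoupled, $\Gamma[P]$ is Wyner's common information, so the entire secrecy cost of $P$ can be recovered. A distribution never raises any key rate if and only if the eavesdropper's channel is less noisy than the channel to some variable that makes the honest parties independent. We also exhibit a distribution with positive secrecy cost that never raises the maximal extractable secret-bit fraction of another distribution, which answers a question of Masanes and Winter.

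## I. Introduction

Alice, Bob and Eve receive many independent samples of $X$, $Y$ and $Z$, respectively, drawn from a known distribution $P$. Alice and Bob talk over an authenticated public channel and try to agree on a key that Eve does not know. The best number of key bits per sample is the secret-key rate $S[P]$ [1], [2]. No general single-letter formula for it is known.

Jones and Masanes [4] asked which distributions can be used to generate key. They introduced the maximal extractable secret-bit fraction $\Lambda$ and showed that $S[P]>0$ exactly when $\Lambda[P^{\otimes N}]>1/2$ for some $N$. Masanes and Winter [5] observed that a distillable distribution must therefore raise the value of $\Lambda$ of some other distribution. They asked whether every distribution that costs secrecy to create can increase the secrecy of another one. The corresponding statement for entanglement is true [6].

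This point of view judges a distribution by what it adds to other distributions. We apply it to the key rate and study

$$\sup_Q\big(S[P\otimes Q]-S[Q]\big),\tag{1}$$

where $Q$ ranges over all finite distributions shared by the three parties. We call (1) the *potential key rate*, following the terminology of Winter and Yang for quantum channels [13]. It is a difference of two rates for which we have no single-letter formula, optimized over alphabets of unbounded size. Nevertheless it has a single-letter formula for every $P$.

The closest earlier work is the following. Prettico and Acín [7] asked whether bipartite secret correlations can be activated and studied candidate examples. Pauwels, Gisin and Renner [9] proved the existence of bound information, conjectured in [8], and raised the activation question again. Their converse uses the comparison of eavesdroppers developed by Gohari and Anantharam [10] and by Gohari, Günlü and Kramer [11]. Our quantity $\Gamma$ is the Gohari–Anantharam bound with its auxiliary receiver restricted to variables that make $X$ and $Y$ independent, and our upper bound on (1) is their argument. The new part is the matching lower bound. It requires a helper that yields much key together with $P$, and a proof that no interactive protocol obtains much key from the helper alone.

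All distributions below are classical and have finite alphabets. Our results are these.

(a) The potential key rate equals $\Gamma[P]$, and it is approached with helpers of arbitrarily small key rate (Theorem 1).

(b) We characterize exactly the distributions that never raise any key rate (Corollary 1).

(c) If Eve is decoupled, the potential key rate is Wyner's common information, whereas the ordinary key rate is the mutual information (Corollary 2).

(d) The potential key rate is an additive secrecy monotone (Corollary 3).

(e) Some distributions with positive secrecy cost never raise $\Lambda$ (Theorem 3).

We do not show that the helpers in (a) can be chosen with key rate exactly zero.

Section II defines $\Gamma$, proves the upper bound and states Theorem 1. Section III introduces the main tool, a way of sealing keys in boxes that cannot be opened without informing Eve. Section IV builds the helper. Section V draws the consequences, and Section VI treats the secret-bit fraction. The longer proofs are in the appendices.

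## II. Definitions and basic results

Logarithms have base two, $h_2$ is the binary entropy, and $D(\cdot\|\cdot)$ is relative entropy. A protocol on $n$ samples uses private randomness and any finite number of rounds. It produces a public transcript $F$ and outputs $K$ for Alice and $K'$ for Bob. A rate is achievable if there are protocols whose outputs have that many bits per sample, agree with probability tending to one, and are asymptotically uniform and independent of $(F,Z^n)$.

We use the following standard facts [1]–[3]. First, $S[P^{\otimes m}]=mS[P]$ and $S[P]\le I(X;Y)$. Second, every protocol satisfies

$$H(K|F,Z^n)-H(K|K')\le nS[P],\tag{2}$$

$$I(X^n,K;Y^n,K'|F)\le nI(X;Y).\tag{3}$$

Third, the probability of $(F,K,K')$ given $(X^n,Y^n)$ is a function of $(F,K,X^n)$ times a function of $(F,K',Y^n)$.

*Definition 1 [Separators and tests].* A *separator* is a finite variable $W$, generated from $(X,Y)$ by a channel, such that $I(X;Y|W)=0$. A *test* is a channel $\mathcal T$ from $\mathcal X\times\mathcal Y$ to a pair of finite variables $(U,V)$. We take $Z$, $W$ and $(U,V)$ to be conditionally independent given $(X,Y)$.

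*Definition 2 [The function $\Gamma$].*

$$\Gamma[P]=\inf_W\ \sup_{\mathcal T}\ \big[I(U;W|V)-I(U;Z|V)\big].\tag{4}$$

The bracket equals $H(U|V,Z)-H(U|V,W)$.

Let $\varphi_{\mathcal T}(\rho)$ be the value of $H(U|V)$ when the input of $\mathcal T$ has law $\rho$. Let $h_{\mathcal T}$ be the maximum of $\varphi_{\mathcal T}$ over product laws $\mu\otimes\nu$.

*Lemma 1.*

$$\Gamma[P]=\sup_{\mathcal T}\big[H(U|V,Z)-h_{\mathcal T}\big].\tag{5}$$

*Proof:* Let $\pi$ range over the probability measures on the compact set of product laws, and put

$$G(\pi,\varphi)=\mathbb E\,\varphi(P_{XY|Z})-\int\varphi\,d\pi .$$

The functions $\varphi_{\mathcal T}$ form a convex set, since we may choose between two tests with a coin and append the coin to $V$. The function $G$ is affine and continuous in each argument, and the set of measures $\pi$ is weakly compact. By the minimax theorem [18], the right side of (5) equals

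$$\min_\pi\sup_{\mathcal T}G(\pi,\varphi_{\mathcal T}).\tag{6}$$

Separators correspond to finitely supported $\pi$ with barycentre $P_{XY}$. Hence (6) is at most $\Gamma[P]$, which is finite because $W=(X,Y)$ is a separator.

A minimizing $\pi$ has barycentre $P_{XY}$. Otherwise some pair $(x,y)$ has more weight under $P_{XY}$ than under the barycentre. The functions $\rho\mapsto j\rho(x,y)$, $j=1,2,\dots$, come from tests with $V=(X,Y)$, and they would make the supremum infinite.

It remains to discretize this $\pi$. Draw $\mu\otimes\nu$ from $\pi$ and replace $\mu$ and $\nu$, independently, by the empirical laws of $j$ samples. The resulting measure $\pi_j$ has finite support and the same barycentre. Writing $H(\rho)$ for the input entropy,

$$H(\rho)-\varphi_{\mathcal T}(\rho)=H(X,Y|U,V)+I(X,Y;V)-H(U|X,Y,V),$$

which is concave in $\rho$. Therefore

$$\int\varphi_{\mathcal T}\,d\pi-\int\varphi_{\mathcal T}\,d\pi_j\le\int H\,d\pi-\int H\,d\pi_j\le\frac{2(|\mathcal X|+|\mathcal Y|)}{j}.$$

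The last step uses $H(\mu)-\mathbb EH(\hat\mu)=\mathbb ED(\hat\mu\|\mu)\le\log(1+|\mathcal X|/j)$ for the empirical law $\hat\mu$, and the same bound for $\nu$. The estimate is uniform in $\mathcal T$, so (6) equals $\Gamma[P]$. ∎

The proof bounds the size of $W$ needed for a given accuracy. The usual support lemma allows $|\mathcal U|,|\mathcal V|\le|\mathcal X||\mathcal Y|$ in (4). Thus $\Gamma[P]$ can be evaluated to any accuracy by a finite-dimensional optimization.

The next lemma uses the telescoping argument of [10].

*Lemma 2.* For all $P$ and $Q$, $\;S[P\otimes Q]\le\Gamma[P]+S[Q]$.

*Proof:* Take a separator $W$ and a protocol on $n$ samples of $P\otimes Q$. Let $Z'$ denote all of Eve's data from $Q$. Put $V_i=(F,Z',W_{<i},Z_{>i})$. Given $(X_i,Y_i)$, the pair $(K,V_i)$ is independent of $(Z_i,W_i)$, so it is the output of a test. Hence

$$H(K|F,Z',Z^n)-H(K|F,Z',W^n)=\sum_{i=1}^n\big[H(K|V_i,Z_i)-H(K|V_i,W_i)\big]$$

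is at most $n$ times the supremum in (4).

Alice and Bob can sample $W^n$ publicly and then generate $X^n$ and $Y^n$ privately. So (2), applied to $Q$, gives $H(K|F,Z',W^n)\le nS[Q]+H(K|K')$. For a sequence of key distillation protocols the last term is $o(n)$. Taking the infimum over $W$ finishes the proof. ∎

Our main result is that this bound is tight for every $P$.

**Theorem 1.** *For every finite distribution $P$ and every $\epsilon>0$ there is a finite distribution $Q$ with*

$$S[Q]\le\epsilon,\qquad S[P\otimes Q]\ge\Gamma[P]-\epsilon .$$

*Consequently,*

$$\sup_Q\big(S[P\otimes Q]-S[Q]\big)=\lim_{\epsilon\downarrow0}\ \sup_{Q:\,S[Q]\le\epsilon}S[P\otimes Q]=\Gamma[P].$$

The second statement follows from the first and Lemma 2. The first is proved in the next two sections.

## III. Sealed distributions

Formula (5) suggests a device into which Alice and Bob feed inputs. The device applies a test and gives them a key that is hidden from Eve only to the extent that her uncertainty about $U$, given $V$, exceeds $h_{\mathcal T}$. Independent inputs gain nothing from it, while inputs drawn from $P$ gain nearly $\Gamma[P]$.

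A distribution, however, takes no inputs. We therefore prepare one box for each possible pair of inputs. Each box contains a key and a message for Eve. We arrange that the key cannot be used without delivering the message.

*Definition 3 [Core].* Let $\mathbb F$ be the field with $q=2^L$ elements. A *core* with $T$ boxes is a family of finite random variables

$$a,\quad b,\quad k_1,\dots,k_T\in\mathbb F,\quad e_1,\dots,e_T\in\mathcal E .$$

The variables $a,b,k_1,\dots,k_T$ are independent and each $k_\tau$ is uniform. The messages $e_\tau$ may depend on them, and on each other, in any way.

*Definition 4 [Sealing].* Fix an integer $d\ge1$ and $0<\xi<1$. Independently of the core and of each other, draw the following for each box $\tau$:

- a list $(\alpha_\tau^w,\beta_\tau^w)_{w\in\mathcal E}$ of independent uniform elements of $\mathbb F^d\times\mathbb F^d$;
- a noise $t_\tau\in\mathbb F$, which is $0$ with probability $1-\xi$ and is otherwise uniform.

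Put

$$\alpha_\tau=\alpha_\tau^{e_\tau},\qquad\beta_\tau=\beta_\tau^{e_\tau},\qquad k'_\tau=k_\tau+\alpha_\tau\cdot\beta_\tau+t_\tau .$$

In the *sealed distribution*, Alice receives $a$ and all $(k_\tau,\alpha_\tau)$. Bob receives $b$ and all $(k'_\tau,\beta_\tau)$. Eve receives all the lists.

The pairs $(\alpha_\tau,\beta_\tau)$ are uniform and independent of the core. The other list entries, which we call decoys, are uniform and independent given the core and the honest parties' data. The lists alone say nothing about the core. But once enough is said in public about $\alpha_\tau$ or $\beta_\tau$, Eve can find the true entry in her list, and its position is $e_\tau$.

For $n$ samples we number the $N=nT$ boxes consecutively. We write $a,b,k,\alpha,\beta$ for the whole sequences and $\mathcal L$ for all of Eve's lists. A set used as a subscript selects boxes.

**Theorem 2.** *For every core and every $\delta>0$ there are $d$ and $\xi$, with $H(t_\tau)\le\delta$, such that the following holds for all large $n$. Take any protocol on $n$ samples of the sealed distribution whose outputs $K,K'$ have at most $(L+1)N$ bits each. Then there is a function $M$ of $(F,\alpha,\beta)$, which determines a set $O$ of "opened" boxes, such that*

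$$H(M,e_O\,|\,F,\mathcal L)\le\delta n,\tag{7}$$

$$I(a,K;\,b,K'\,|\,F,M,k_O)\le\delta n.\tag{8}$$

Up to small errors, then, Eve reads the messages of the opened boxes, and the keys of those boxes account for all correlation between $(a,K)$ and $(b,K')$. The protocol need not treat the boxes separately, and its communication is unrestricted. The proof is in Appendix B.

## IV. The helper

We need two entropy estimates, both proved in Appendix A. The first is a one-shot form of Slepian–Wolf coding [26].

*Lemma 3.* Let $\Omega=(\Omega_1,\dots,\Omega_n)$ be finite random variables. Let $g_1,\dots,g_n$ be independent uniformly random functions with $\ell$-bit values, independent of $\Omega$. There is a set $R\subseteq[n]$, which is a function of $\Omega$, such that

$$H\big(\Omega\,\big|\,(g_i,g_i(\Omega_i))_{i\le n}\big)\le H(\Omega_R|R,\Omega_{R^c})-\ell\,\mathbb E|R|+2n .$$

The second says that the bound $h_{\mathcal T}$ survives memory in the inputs and small departures from independence.

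*Lemma 4.* For every test $\mathcal T$ and every $\eta>0$ there is a constant $c$ with the following property. For every $j$, every law $\rho$ of $(x^j,y^j,U^j,V^j)$, and all laws $\mu$ on $\mathcal X^j$ and $\nu$ on $\mathcal Y^j$,

$$H_\rho(U^j|V^j)\le j(h_{\mathcal T}+\eta)+c\,D\big(\rho\,\big\|\,(\mu\otimes\nu)\mathcal T^{\otimes j}\big).$$

Here $(\mu\otimes\nu)\mathcal T^{\otimes j}$ is the joint law of inputs and outputs.

*Construction.* Fix $\eta>0$. By Lemma 1 there is a test with

$$H(U|V,Z)-h_{\mathcal T}\ge\Gamma[P]-\eta .$$

Let $c$ be the constant of Lemma 4 for this test and this $\eta$. Identify $\mathcal X$ and $\mathcal Y$ with cyclic groups. For a block length $m$, put

$$L=1+\lceil m\log|\mathcal U|\rceil,\qquad\ell=L+\lceil m(h_{\mathcal T}+\eta)\rceil .$$

We define a core with one box for each $\tau=(s,s')\in\mathcal X^m\times\mathcal Y^m$. The variables $a$ and $b$ are uniform on $\mathcal X^m$ and $\mathcal Y^m$. The *inputs* of box $\tau$ are

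$$x_\tau=a+s,\qquad y_\tau=b+s' .$$

Its message is

$$e_\tau=\big(V_\tau,\ g_\tau,\ g_\tau(k_\tau,U_\tau),\ \sigma_\tau\big),$$

whose parts are as follows.

- $(U_\tau,V_\tau)$ is the output of $\mathcal T^{\otimes m}$ on $(x_\tau,y_\tau)$, with fresh randomness for each box.
- $g_\tau:\mathbb F\times\mathcal U^m\to\{0,1\}^\ell$ is an independent uniformly random function.
- $\sigma_\tau$ is a share of the tuple of all $T$ keys in a two-out-of-$T$ threshold scheme [23]. Regard the tuple as an element $\bar k$ of the field with $q^T$ elements. Then $\sigma_\tau=\bar k+u_\tau\bar r$, where $\bar r$ is independent and uniform and the $u_\tau$ are fixed, distinct and nonzero.

One share is independent of the keys, and any two shares determine all of them.

Let $Q_m$ be the sealed distribution that Theorem 2 provides for this core with $\delta=1$.

*Lemma 5.* $\;S[P^{\otimes m}\otimes Q_m]\ge m(\Gamma[P]-2\eta)-3$.

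*Proof:* Alice announces $s=X^m-a$ and Bob announces $s'=Y^m-b$. The index $\tau=(s,s')$ is uniform and independent of $(X^m,Y^m,Z^m)$, and the inputs of box $\tau$ are $X^m$ and $Y^m$. Alice then announces $\alpha_\tau$. Bob computes $k_\tau+t_\tau$, so his uncertainty about $k_\tau$ is at most one bit.

The lists are independent of the core and of the samples of $P$, and $\alpha_\tau$ is a function of $\tau$, $e_\tau$ and the lists. Hence Eve's uncertainty is at least $H(k_\tau|Z^m,\tau,e_\tau)$. The single share $\sigma_\tau$ is independent of the other variables in this expression and can be dropped.

Given $k_\tau$, $g_\tau$ and the hash value, the expected number of consistent values of $U_\tau$ is at most $1+|\mathcal U|^m2^{-\ell}\le2$. So at most one bit of uncertainty about $U_\tau$ remains. Since the hash value has $\ell$ bits,

$$\begin{aligned}H(k_\tau|Z^m,\tau,e_\tau)&\ge H(k_\tau,U_\tau|Z^m,\tau,V_\tau,g_\tau)-\ell-1\\&=L+mH(U|V,Z)-\ell-1\\&\ge m(\Gamma[P]-2\eta)-2 .\end{aligned}$$

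Now apply (2). ∎

*Lemma 6.* $\;S[Q_m]\le2c+4$ for every $m$.

*Proof:* The mutual information between Alice and Bob is at most $LT$ per sample. It therefore suffices to consider key distillation protocols whose outputs have at most $(L+1)N$ bits. Take $M$ and $O$ from Theorem 2 and put $C=(F,M,k_O)$. Then

$$H(K|F,\mathcal L)\le H(M,e_O|F,\mathcal L)+H(k_O|F,M,e_O)+H(K|C).\tag{9}$$

The first term is at most $n$, by (7). The third is at most $I(K;K'|C)+H(K|K')\le n+o(n)$, by (8). It remains to bound the second.

Let $J$ be the set of boxes that are the only opened box of their sample, so $|J|\le n$. The shares in $e_O$ determine $k_{O\setminus J}$. Hence

$$C_0=(F,M,k_{O\setminus J},V_J)$$

is a function of $(F,M,e_O)$. Put $\Omega_i=(k_i,U_i)$. Given $C_0$, the functions $(g_i)_{i\in J}$ are independent, uniform, and independent of $\Omega_J$. Apply Lemma 3 for each value of $C_0$. It gives a random set $R\subseteq J$ with

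$$\begin{aligned}H(k_O|F,M,e_O)&\le H(\Omega_R|C_0,R,\Omega_{J\setminus R})-\ell\,\mathbb E|R|+2n\\&\le H(U_R|V_R,C,R)-(\ell-L)\,\mathbb E|R|+2n .\end{aligned}\tag{10}$$

In the second line we paid $L$ bits for each key in $R$. Once those keys are given, the conditioning determines $C$ and $V_R$.

The variable $C$ is computed from the honest parties' samples and private randomness. So, given $C$ and the inputs $(x_J,y_J)$, the outputs $(U_J,V_J)$ still arise from independent uses of $\mathcal T$. Let $\mu_C$ and $\nu_C$ be the laws of $x_J$ and $y_J$ given $C$. Let $\rho_{C,R}$ be the law of $(x_J,y_J,U_J,V_J)$ given $(C,R)$. Then

$$\mathbb E\,D\big(\rho_{C,R}\,\big\|\,(\mu_C\otimes\nu_C)\mathcal T^{\otimes m|J|}\big)=I(x_J,y_J,U_J,V_J;R\,|\,C)+I(x_J;y_J|C).$$

The first term is at most $n$, since $R\subseteq J$. The second is at most $I(a;b|C)\le n$, by (8).

Restricting both laws to the boxes in $R$ does not increase the divergence, and it preserves the form of the second law. Lemma 4, applied for each value of $(C,R)$, gives

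$$H(U_R|V_R,C,R)\le m(h_{\mathcal T}+\eta)\,\mathbb E|R|+2cn .$$

Since $\ell-L\ge m(h_{\mathcal T}+\eta)$, the right side of (10) is at most $(2c+2)n$. Substituting in (9) proves the lemma. ∎

*Proof of Theorem 1.* Let $Q$ give the three parties a sample of $Q_m$ with probability $1/m$, and give all three a blank symbol otherwise. Everyone knows where the blanks are, so the law of large numbers and Lemmas 5 and 6 give

$$S[Q]=\frac{S[Q_m]}m\le\frac{2c+4}m,$$

$$S[P\otimes Q]\ge\frac{S[P^{\otimes m}\otimes Q_m]}m\ge\Gamma[P]-2\eta-\frac3m .$$

The constant $c$ does not depend on $m$. Take $\eta=\epsilon/4$ and then $m$ large. ∎

## V. Consequences of the formula

A channel to $Z$ is *less noisy* than a channel to $W$ if $I(U;Z)\ge I(U;W)$ for every joint law of the input and a finite variable $U$ [17]. Here the input is $(X,Y)$, restricted to the support of $P_{XY}$.

*Corollary 1.* The following are equivalent.

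1. $S[P\otimes Q]=S[Q]$ for every finite $Q$.
2. There is a variable $W$, possibly with an infinite alphabet, such that $X$ and $Y$ are independent given $W$ and the channel to $Z$ is less noisy than the channel to $W$.

*Proof:* By Theorem 1, the first statement says that $\Gamma[P]=0$. By (6), this holds exactly when some $\pi$ with barycentre $P_{XY}$ has $G(\pi,\varphi_{\mathcal T})\le0$ for all tests. Such measures describe the variables $W$ that make $X$ and $Y$ independent and satisfy $I(U;W|V)\le I(U;Z|V)$ for all tests.

The less noisy condition implies these inequalities. Conversely, every joint law of $U$ and the input occurs, given $V=0$, in a test with binary $V$ for which $U$ is constant when $V=1$. ∎

The second condition was known to imply $S[P]=0$ [10], [11]. Corollary 1 gives its exact operational meaning. The bound information of [9] satisfies this condition, so it raises the key rate of no finite distribution.

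We next consider a decoupled eavesdropper, for which $S[P]=I(X;Y)$.

*Corollary 2.* If $Z$ is independent of $(X,Y)$, the potential key rate is Wyner's common information [14]:

$$\Gamma[P]=\min_{W:\ I(X;Y|W)=0}I(X,Y;W).$$

*Proof:* The bracket in (4) is $I(U;W|V)\le I(X,Y;W)$. Equality holds for $U=(X,Y)$ and constant $V$. ∎

Wyner's common information is also the rate of secret bits needed to create such a distribution [15]. So, when Eve is decoupled, a helper of arbitrarily small key rate makes the gap between creation and distillation arbitrarily small.

For example, two uniform bits that differ with probability $3/8$ have $S[P]\approx0.046$ and $\Gamma[P]\approx0.332$. The ratio $\Gamma[P]/S[P]$ tends to infinity as the error probability tends to $1/2$. Conjecture 1 of Abin and Gohari [12] implies $S[P\otimes Q]\le S[Q]+I(X;Y)$ when $Z$ is constant, so that conjecture is false.

*Corollary 3.* $\Gamma$ does not increase under local operations and public communication (without postselection), and it does not decrease under Eve's local operations. Moreover,

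$$\Gamma[P\otimes P']=\Gamma[P]+\Gamma[P'] .$$

*Proof:* The expression (1) inherits both monotonicity properties from $S$. Applying Lemma 2 twice, and then Theorem 1, gives subadditivity.

For the reverse inequality, use a product test $\mathcal T\otimes\mathcal T'$ in (5). Since $H(U,U'|V,V')\le H(U|V)+H(U'|V')$, we have $h_{\mathcal T\otimes\mathcal T'}\le h_{\mathcal T}+h_{\mathcal T'}$. ∎

## VI. The secret-bit fraction with a helper

We now turn to the question of Masanes and Winter in its original form. Let $P$ be a possibly unnormalized distribution in which Alice and Bob hold bits. Its secret-bit fraction is [4]

$$\lambda[P]=\frac{2\sum_z\min\{P(0,0,z),P(1,1,z)\}}{\sum_{x,y,z}P(x,y,z)} .$$

For general $P$, the quantity $\Lambda[P]$ is the supremum of $\lambda$ over local filters with binary outputs. A filter is a matrix with nonnegative entries.

For a real function $f$ on $\mathcal X\times\mathcal Y$, put

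$$\|f\|_Z=\sum_z\Big|\sum_{x,y}P_{XYZ}(x,y,z)f(x,y)\Big| ,$$

and define $\|f\|_W$ in the same way from $P_{XYW}$.

*Lemma 7.* If some separator satisfies $\|f\|_W\le\|f\|_Z$ for all $f$, then $\Lambda[P\otimes Q]=\Lambda[Q]$ for every finite $Q$.

*Proof:* Fix filters on $P\otimes Q$, and write $2\min\{u,v\}=u+v-|u-v|$ in the numerator of $\lambda$. Only the absolute values depend on Eve's variables. Their sum has the form $\sum_{z'}\|f_{z'}\|_Z$, where $z'$ is Eve's symbol in $Q$ and $f_{z'}$ depends only on $Q$ and the filters. Replacing $Z$ by $W$ therefore does not decrease $\lambda$.

After this replacement, $\lambda$ is an average over the values of $W$. For each value, $X$ and $Y$ are independent and can be absorbed into filters acting on $Q$. Hence $\lambda\le\Lambda[Q]$. The reverse inequality follows by discarding $P$. ∎

**Theorem 3.** *There is a distribution $P_*$ with positive secrecy cost, in which Alice and Bob hold trits, such that $\Lambda[P_*\otimes Q]=\Lambda[Q]$ for every finite $Q$.*

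*Proof:* We modify a family of Gisin and Wolf [8]. For each $i\in\mathbb Z_3$ the distribution has the following four outcomes.

| $(X,Y)$ | $Z$ | probability |
|---|---|---|
| $(i,i)$ | $\perp$ | $2/27$ |
| $(i,i)$ | $(X,Y)$ | $2/27$ |
| $(i,i+1)$ | $(X,Y)$ | $4/27$ |
| $(i+1,i)$ | $(X,Y)$ | $1/27$ |

Define $W\in\mathbb Z_3$ by letting $P_{XYW}(\cdot,\cdot,i)$ be the rank-one matrix $\frac1{27}\left(\begin{smallmatrix}2&4\\1&2\end{smallmatrix}\right)$ on $\{i,i+1\}^2$. These three matrices sum to $P_{XY}$, so $W$ is a separator.

Put $f_i=f(i,i)$ and $f_{\rm off}=\sum_i\big(4|f(i,i+1)|+|f(i+1,i)|\big)$. Then

$$27\|f\|_W\le2\sum_i|f_i+f_{i+1}|+f_{\rm off}\le2\sum_i|f_i|+2\Big|\sum_if_i\Big|+f_{\rm off}=27\|f\|_Z .$$

The middle step is Hlawka's inequality for three real numbers. So Lemma 7 applies.

The secrecy cost is at least the intrinsic information $\inf_{Z\to\bar Z}I(X;Y|\bar Z)$ [16], and this infimum is attained [24]. Suppose it is zero. Then each matrix $N_j=27P_{XY\bar Z}(\cdot,\cdot,j)$ has rank at most one. Its diagonal entries are at least $2p_j$, where $p_j=\Pr(\bar Z=j|Z={\perp})$. Hence

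$$\prod_iN_j(i+1,i)=\prod_iN_j(i,i)\ge(2p_j)^3 .$$

The inequality of arithmetic and geometric means gives $\sum_iN_j(i+1,i)\ge6p_j$. Summing over $j$ gives $3\ge6$, a contradiction. ∎

So the classical analogue of the theorem in [6] is false. Induction also gives $\Lambda[P_*^{\otimes N}]=1/2$ for all $N$. Thus $P_*$ has bound information, and this is certified by $\Lambda$ in the way that Jones and Masanes suggested.

## VII. Conclusion

We have determined, for every finite distribution, the largest amount of secret key that it can add to another finite distribution. The answer $\Gamma[P]$ is single-letter and additive. It can be approached with helpers that are almost useless on their own, and it reduces to Wyner's common information when Eve is decoupled. Its vanishing characterizes the distributions that never help.

Two questions remain open here.

- Can the helper have key rate exactly zero? Our estimates leave an arbitrarily small error per sample. They do not decide whether two classical distributions with zero key rate can together have a positive rate.
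- How small can the helper be? The alphabets in Section IV are very large, and we have not tried to reduce them.

## Appendix A. Proofs of Lemmas 3 and 4

We begin with an estimate that is also used in Appendix B.

*Lemma 8.* Let $\Omega=(\Omega_1,\dots,\Omega_n)$ have law $p$, and let $R\subseteq[n]$ be a function of $\Omega$. For a fixed set $s$, let $p(\Omega|\Omega_s)$ denote the conditional probability. Then

$$\mathbb E\big[-\log p(\Omega|\Omega_s)\big|_{s=R}\big]\le H(\Omega|R,\Omega_R)+n .$$

*Proof:* On the event $R=s$ we have $\Pr(\Omega|R=s,\Omega_s)=p(\Omega|\Omega_s)/\Pr(R=s|\Omega_s)$. The expectation of $1/\Pr(R=s|\Omega_s)$, evaluated at $s=R$, is at most $2^n$, because each set $s$ contributes at most one. Jensen's inequality gives the claim. ∎

*Proof of Lemma 3.* Given the functions and the hash values, the posterior probability of $\Omega$ is $p(\Omega)$ divided by the total probability of the strings with the same hash values. A string that differs from $\Omega$ exactly on the set $s$ has the same hash values with probability $2^{-\ell|s|}$. By Jensen's inequality over the functions, the conditional entropy is at most

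$$\mathbb E\log\sum_{s\subseteq[n]}\frac{2^{-\ell|s|}}{p(\Omega|\Omega_{s^c})}\le n+\mathbb E\max_s\big[-\log p(\Omega|\Omega_{s^c})-\ell|s|\big].$$

Let $R$ be a maximizing set, and apply Lemma 8 to $R^c$. ∎

*Proof of Lemma 4.* We condition on a few random letters, as in [21], [22]. We may assume that $j\ge1$ and that the divergence in the statement, which we call $D_0$, is finite.

For a law $\omega$ of one letter $(x,y,U,V)$, let $\Delta(\omega)$ be the infimum of $D(\omega\|(\mu'\otimes\nu')\mathcal T)$ over $\mu'$ and $\nu'$. Conditional entropy is bounded and uniformly continuous. Together with Pinsker's inequality, this gives a constant $c_0$ such that

$$H_\omega(U|V)\le h_{\mathcal T}+\eta/2+c_0\Delta(\omega)\quad\text{for all }\omega .$$

Let $b_0$ be the logarithm of the size of the one-letter alphabet. Fix $\zeta\in(0,1]$ with $\zeta b_0\le\eta/2$.

Put the $j$ positions in a uniformly random order. Let $\omega_r$ be the law under $\rho$ of letter number $r+1$, given the order and the first $r$ letters. Under $(\mu\otimes\nu)\mathcal T^{\otimes j}$ the corresponding conditional law has the form $(\mu'\otimes\nu')\mathcal T$. So the chain rule gives $\sum_r\mathbb E\Delta(\omega_r)\le D_0$. Hence some integer $0\le r<\zeta j$ has $\mathbb E\Delta(\omega_r)\le D_0/(\zeta j)$.

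Reveal the first $r$ letters and apply subadditivity to the rest. Position $r+1$ is uniform among the remaining positions, so

$$H_\rho(U^j|V^j)\le rb_0+(j-r)\,\mathbb EH_{\omega_r}(U|V)\le j(h_{\mathcal T}+\eta)+\frac{c_0}\zeta D_0 .$$

Take $c=c_0/\zeta$. ∎

## Appendix B. Proof of Theorem 2

We declare a set of boxes opened when the transcript has revealed much about its vectors. This is a variant of the density-restoring step in lifting theorems [19]. We then show that Eve can identify the opened boxes and read their messages. Finally, we bound the mutual information left in the closed boxes from both sides.

The threshold $\theta$ is chosen first, then $\xi$, and then $d$. None of them depends on $n$ or on the protocol.

### A. The opened boxes

For $s\subseteq[N]$ and $u\in(\mathbb F^d)^s$, put

$$\iota(s,u)=\log\big(q^{d|s|}\Pr(\alpha_s=u\,|\,F)\big),$$

with value $0$ for the empty set. Fix an ordering of the subsets of $[N]$. Let $O_A$ be the first set that maximizes

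$$\iota(s,\alpha_s)-\theta|s| .$$

Define $O_B$ in the same way from $\beta$. Put

$$O=O_A\cup O_B,\qquad M=(O_A,O_B,\alpha_O,\beta_O),\qquad C=(F,M,k_O).$$

### B. Eve reads the opened boxes

A *candidate* is a pair $(s,w)$ with $s\subseteq[N]$ and $w\in\mathcal E^s$. It selects from Eve's lists the vectors $\alpha^w_s=(\alpha_i^{w_i})_{i\in s}$. Call it *rigid* if $\iota(s,\alpha_s^w)$ is finite and

$$\iota(s,\alpha_s^w)-\iota(s',\alpha_{s'}^w)\ge\theta|s\setminus s'|\quad\text{for all }s'\subseteq s .$$

Eve can check this from $(F,\mathcal L)$. The true candidate $(O_A,e_{O_A})$ is rigid, by the choice of $O_A$.

Condition on everything except the decoys. Take a candidate with exactly $j$ wrong entries $w_i\ne e_i$, and let $s'$ be the set of its correct entries. Its vectors on $s\setminus s'$ are independent and uniform, so

$$\mathbb E\,2^{\iota(s,\alpha_s^w)-\iota(s',\alpha_{s'})}=1 .$$

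By Markov's inequality it is rigid with probability at most $2^{-\theta j}$. There are $(|\mathcal E|+1)^N$ candidates. For $0<\zeta\le1/4$, set

$$\theta=\frac{1+\log(|\mathcal E|+1)}{\zeta^2}.$$

Then, outside an event of probability at most $2^{-N}$, every rigid candidate has fewer than $\zeta^2N$ wrong entries.

Eve now selects rigid candidates one at a time, for as long as some rigid candidate covers at least $\zeta N$ new boxes. She guesses the message of each covered box from the first candidate that covers it. She selects at most $1/\zeta$ candidates, so outside the exceptional event at most $\zeta N$ guesses are wrong. When she stops, fewer than $\zeta N$ boxes of $O_A$ are uncovered.

Give her as advice the positions and true messages of these at most $2\zeta N$ boxes. In the exceptional event, give her all the messages. The advice has entropy at most

$$N\big[h_2(2\zeta)+2\zeta\log|\mathcal E|\big]+1+2^{-N}N\log|\mathcal E| .\tag{11}$$

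With the advice she knows $e_i$, and hence $\alpha_i$ and $\beta_i$, on a set that contains $O_A$. She finds $O_A$ by repeating the maximization that defines it over the subsets of that set.

The same argument applies to $O_B$. Thus $H(M,e_O|F,\mathcal L)$ is at most twice (11). Choose $\zeta$ so small that this is at most $\delta n$ for all large $n$. This fixes $\theta$ and proves (7), whatever the values of $\xi$ and $d$.

### C. The closed boxes keep their entropy

Write

$$\hat A=(a,k,K),\quad\hat B=(b,k',K'),\quad A=(\hat A,\alpha),\quad B=(\hat B,\beta).$$

Each of $\hat A$ and $\hat B$ has at most $c_1N$ bits, where $c_1$ depends only on the core. Let $\bar N=N-\mathbb E|O|$ be the expected number of closed boxes, and let $M_A=(O_A,\alpha_{O_A})$.

Comparing $s=O_A$ with the full set $[N]$ in the definition of $O_A$ gives

$$-\log\Pr(\alpha|\alpha_s,F)\big|_{s=O_A}\ge dL(N-|O_A|)-\theta N .$$

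By Lemma 8, applied for each value of $F$,

$$H(\alpha|F,M_A)\ge dL(N-\mathbb E|O_A|)-(\theta+1)N .$$

We now condition on three more things.

- Conditioning on $B$ costs at most $LN$. This follows from (3), with $M_A$ regarded as one more message from Alice.
- Conditioning on $\hat A$ costs at most $c_1N$.
- The set $O$ is now determined, and conditioning on $\alpha_{O\setminus O_A}$ costs at most $dL\,\mathbb E|O\setminus O_A|$.

The resulting conditioning determines $C$. With $\Theta=\theta+1+L+c_1$, and by symmetry between the two vectors, we obtain

$$H(\alpha|C,\hat A,B)\ge dL\bar N-\Theta N,\qquad H(\beta|C,\hat B,A)\ge dL\bar N-\Theta N .\tag{12}$$

The constant $\Theta$ does not depend on $d$ or $\xi$.

### D. One closed box

For a law $\mu$ on $\mathbb F^d$, call $\operatorname{def}\mu=dL-H(\mu)$ its deficiency. Put

$$\gamma(\mu,\nu)=q^{1-d/4}+\frac{4q}{dL}\big(\operatorname{def}\mu+\operatorname{def}\nu+2\big).$$

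*Lemma 9.* Let $\mu,\nu$ be laws on $\mathbb F^d$, and let $\gamma=\gamma(\mu,\nu)$.

(i) Every coupling $(\alpha,\beta)$ of $\mu$ and $\nu$ satisfies $I(\alpha;\beta)+H(\alpha\cdot\beta)\ge L-2\gamma$.

(ii) For each $z\in\mathbb F$ there is a coupling with $\Pr(\alpha\cdot\beta\ne z)\le2\gamma$ and $I(\alpha;\beta)\le L+6\sqrt\gamma$.

*Proof:* We start with the usual estimate for inner products [20]. Call a point heavy if its probability exceeds $q^{-3d/4}$. In the sum $\operatorname{def}\mu=\sum_u\mu(u)\log(q^d\mu(u))$, the negative terms total at least $-1$. So the heavy points of $\mu$ have mass at most $4(\operatorname{def}\mu+1)/(dL)$, and likewise for $\nu$.

Let $\mu',\nu'$ be the restrictions to the points that are not heavy. For a nontrivial additive character $\chi$ of $\mathbb F$, the Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_u\mu'(u)\Big|\sum_v\nu'(v)\chi(u\cdot v)\Big|\le\Big(q^{-3d/4}\,q^d\sum_v\nu'(v)^2\Big)^{1/2}\le q^{-d/4}.$$

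Fix $z$, and put $r(u)=q\,\nu\{v:u\cdot v=z\}$ and $r'(v)=q\,\mu\{u:u\cdot v=z\}$. Expanding in characters and adding back the heavy points yields

$$\mathbb E_\mu|r-1|\le\gamma,\qquad\mathbb E_\nu|r'-1|\le\gamma .\tag{13}$$

(i) By (13), each value of the inner product has probability at most $(1+\gamma)/q$ under $\mu\otimes\nu$. Data processing for the divergence from $\mu\otimes\nu$ gives $I(\alpha;\beta)\ge L-\log(1+\gamma)-H(\alpha\cdot\beta)$.

(ii) Define

$$\pi_0(u,v)=\frac{q\,\mu(u)\nu(v)\,\mathbf 1[u\cdot v=z]}{\max\{1,r(u)\}\max\{1,r'(v)\}} .$$

Its marginals are bounded by $\mu$ and $\nu$. For $x,y\ge1$ we have $1/(xy)\ge1/x+1/y-1$. So its total mass $1-p$ satisfies

$$1-p\ge\mathbb E\min\{r,1\}+\mathbb E\min\{r',1\}-\mathbb Er\ge1-2\gamma .$$

Let $\mu_1,\nu_1$ be the missing parts of the two marginals, each of mass $p$. Then $\pi_0+\mu_1\otimes\nu_1/p$ is a coupling, where the second term is omitted if $p=0$. Under it, $\alpha\cdot\beta\neq z$ has probability at most $p\le2\gamma$. By convexity of the divergence,

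$$I(\alpha;\beta)\le(1-p)\log\frac q{1-p}+p\log\frac1{p^2}\le L+2h_2(p)\le L+6\sqrt\gamma ,$$

using $h_2(p)\le2\sqrt p$. ∎

### E. Proof of (8)

Put

$$\gamma_0=q^{1-d/4}+\frac{8q(\Theta+1)}{dL}.$$

*Lower bound on $I(A;B|C)$.* The chain rule gives

$$I(A;B|C)\ge I(\hat A;\hat B|C)+\sum_{i=1}^NI(\alpha_i;\beta_i\,|\,C,\hat A,\hat B,\alpha_{<i},\beta_{<i}).$$

Apply Lemma 9(i) for each value of the conditioning in which box $i$ is closed. By (12) and the chain rule, the expected sum of the deficiencies over closed boxes is at most $\Theta N$ for each party. So the expected sum of the values of $\gamma$ is at most $N\gamma_0$.

Also, $\alpha_i\cdot\beta_i=k'_i-k_i-t_i$, and the conditioning contains $k_i$ and $k_i'$. So the conditional entropy of the inner product is at most $H(t_1)$. Therefore

$$I(A;B|C)\ge I(\hat A;\hat B|C)+L\bar N-N\big(H(t_1)+2\gamma_0\big).\tag{14}$$

*Upper bound on $I(A;B|C)$.* Fix a value of $C$, and let $\rho$ be the conditional law of $(A,B)$. Let $\kappa$ be the law of the noise, so that $\xi/q\le\kappa(\cdot)\le\kappa(0)\le1$.

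The probability of the transcript and outputs factorizes between Alice and Bob. Fixing $M$ and $k_O$ imposes separate conditions on $A$ and on $B$. For an opened box, the factor $\kappa(k'_i-k_i-\alpha_i\cdot\beta_i)$ depends only on $k'_i$ and $C$. Hence

$$\rho(A,B)=\phi(A)\,\psi(B)\,2^{\Phi(A,B)},\qquad\Phi=\sum_{i\notin O}\log\kappa(k'_i-k_i-\alpha_i\cdot\beta_i),$$

for some nonnegative functions $\phi$ and $\psi$.

Since $\kappa>0$, the support of $\rho$ is the product of the supports of its marginals. Let $\rho'$ be any coupling of these marginals. The terms $\log\phi$ and $\log\psi$ have the same expectations under $\rho$ and $\rho'$. So the inequality $D(\rho'\|\rho)\ge0$ can be written, as in [25], in the form

$$I_\rho(A;B)\le I_{\rho'}(A;B)+\mathbb E_\rho\Phi-\mathbb E_{\rho'}\Phi .\tag{15}$$

We construct $\rho'$ as follows. Draw $\hat A$ and $\hat B$ independently from their marginals. Then go through the closed boxes in order. For box $i$, use the coupling of Lemma 9(ii) for the two laws

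$$\rho(\alpha_i|\hat A,\alpha_{<i}),\qquad\rho(\beta_i|\hat B,\beta_{<i}),$$

with target $z=k'_i-k_i$.

Given the whole past, each new vector has the correct conditional law for its own party. So $\rho'$ has the required marginals. By the chain rule for divergence, $I_{\rho'}(A;B)$ is the expected sum of the mutual informations of these couplings. Moreover, $\mathbb E_\rho\Phi-\mathbb E_{\rho'}\Phi$ is at most $\log(q/\xi)$ times the expected number of missed targets under $\rho'$.

Now average over $C$. Each deficiency depends on one party's past only, so its expectation is the same under $\rho'$ as under $\rho$. By (12), the expected sum of the values of $\gamma$ is again at most $N\gamma_0$. Lemma 9(ii), (15) and the Cauchy–Schwarz inequality give

$$I(A;B|C)\le L\bar N+N\big(6\sqrt{\gamma_0}+2\gamma_0\log(q/\xi)\big).\tag{16}$$

Comparing (14) and (16),

$$I(\hat A;\hat B|C)\le nT\big[H(t_1)+2\gamma_0+6\sqrt{\gamma_0}+2\gamma_0\log(q/\xi)\big].$$

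Choose $\xi$ so that $TH(t_1)\le\delta/2$. Since $\gamma_0\to0$ as $d\to\infty$, we can then choose $d$ so that the remaining terms contribute at most $\delta n/2$. The variables $\hat A$ and $\hat B$ contain $(a,K)$ and $(b,K')$, so (8) follows. This completes the proof of Theorem 2. ∎
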